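# How Many Mechanisms a Sharp Counterfactual Bound Needs: Horizon-Free Compression and Three-State Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

When two counterfactual worlds share the random maps of a three-state Markov model, the sharp lower bound on a terminal cost is a lower envelope of attained vectors. For binary-successor models and costs violating at most one triangle inequality, the known bound on their number is $(392n+81)490^r$, where $n$ is the horizon and $r$ counts exceptional layers. The known lower bound is linear in $r$. We prove the upper bound $20\cdot6^r$, with no dependence on the horizon. For quasimetric costs we allow arbitrary transition matrices and determine the worst case exactly: it is $3^\kappa$, for an explicit count $\kappa\le r+1$ of frustrated layers. Some instances with $n=r$ need $2^r$ vectors, so no bound polynomial in the horizon exists. Deciding whether a sharp bound lies below a given number is NP-complete with three states. Finally, a second violated triangle inequality can force $2^{n-1}$ vectors even when $r=0$.

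## 1 Introduction

A transition matrix determines how one trajectory moves. It leaves open how two trajectories move under the same random map. A sharp counterfactual bound optimizes over all compatible laws of these maps. The optimal mechanism changes with the joint distribution of the two starting states, called the *entrance*. This paper asks: *how many mechanisms are needed to attain the bound at every entrance, and what forces that number to grow?*

Bounding by response functions goes back to Balke & Pearl (1994), and Haugh & Singal (2023) treat dynamic models. The closest work is Anonymous (2026), whose Theorem 4 bounds the number of mechanisms on three states by $(392n+81)490^r$. Its appendix lowers the prefactor to $56n+63/5$ and gives a lower bound linear in $r$. It leaves open whether exponential growth in $r$ is necessary, and whether a bound polynomial in $n$ might hold for all three-state models.

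Suppose each state moves to each of the other two with probability $1/2$. Any one pair of states can be made to meet with probability $1/2$, but no map merges two pairs. Half a unit of meeting probability must be given up, and it is optimal to charge the whole loss to one pair. We show that this three-way choice is the only source of branching for quasimetric costs, and that every sequence of choices can be necessary.

**Results.** The table compares the numbers of attained vectors and the hardness statements.

| Setting | Anonymous (2026) | This paper |
|---|---|---|
| One defect, binary successors | at most $(392n+81)490^r$ | at most $20\cdot6^r$ |
| Quasimetric cost | at most $7\cdot490^r$, binary successors | at most $3^\kappa\le3^{r+1}$, any successors |
| Worst case, metric cost | $\Omega(r)$ | exactly $3^\kappa$; at least $2^r$ |
| Worst case, two defects, $r=0$ | not treated | at least $2^{n-1}$ |
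| NP-hard evaluation | growing state count | three states |

The bound in $\kappa$ is exact. We do not determine the best base in $r$. It lies in $[2,3]$ for quasimetric costs and in $[2,6]$ for one-defect costs.

## 2 Shared mechanisms on three states: layers, slacks and frustration

**Model.** A *layer* is a rational $3\times3$ stochastic matrix $P$. A *law* for it is a distribution $q$ of a random map $F$ on $\{0,1,2\}$ with $\Pr(F(i)=l)=P_{il}$. A *cost* is an array $v\ge0$ with $v_{ii}=0$, viewed as a vector in $\mathbb R^6$. Given layers $P_0,\dots,P_{n-1}$, a rational terminal cost $g$ and an entrance $d\ge0$, put

$$[K(q)v]_{ik}=\mathbb E\,v_{F(i)F(k)},\qquad L(d)=\min_{q_0,\dots,q_{n-1}}d^TK(q_0)\cdots K(q_{n-1})g. \tag{1}$$

A sequence of laws is a *word*, and $K(q_0)\cdots K(q_{n-1})g$ is its *value*. A finite set $H$ of values is *sufficient* if $\min_{v\in H}d^Tv=L(d)$ for every $d\ge0$. Let $N$ be the least size of such a set, and let $B\ge n$ be the input length.

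**Building and certifying a family.** Families are built backward from $\{g\}$. At each layer we replace a current value $v$ by *children* $K(q)v$ that include a minimizer of $d^TK(q)v$ for every $d\ge0$. This preserves sufficiency because $K(q)^Td\ge0$. So does discarding a value that is coordinatewise at least a convex combination of retained values.

For lower bounds, suppose $v$ is the unique minimizer in a sufficient family at some entrance. Then $L(d)=d^Tv$ on an open set of entrances, so every sufficient family contains $v$.

**Layer types.** A layer is *binary* if each row has exactly two positive entries. It then has type D if the three row supports differ, type X if exactly two agree, and type S if all agree. Following Anonymous (2026), three kinds of binary layer are *compressible*:

- *D-fair* layers, whose positive entries all equal $1/2$;
- *X-matched* layers, whose two rows of equal support are identical;
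- all S layers.

Every other layer is *exceptional*, and $r$ counts these.

**Definition 1 (Frustration).** Let $\mu_l$ be the median of column $l$ of $P$, and put $\Delta(P)=\mu_0+\mu_1+\mu_2-1$. The layer is *frustrated* if $\Delta(P)>0$. Let $\kappa$ count the frustrated layers that are not immediately followed by a compressible layer.

Each counted layer is the last layer or is followed by an exceptional one. Hence $\kappa\le r+1$.

**Slacks and tags.** For $\{i,k,l\}=\{0,1,2\}$, the *slack* $\tau_{ik}(v)=v_{il}+v_{lk}-v_{ik}$ has *pivot* $l$. A negative slack is a *defect*. The costs with no defect form the quasimetric cone $\mathcal C_0$, and those with at most one form $\mathcal C_1$.

A cost *admits the tag* $l$ if it lies in $\mathcal C_1$ and its defect, if any, has pivot $l$. A cost is *flat* if it lies in $\mathcal C_0$ and both slacks at some pivot vanish. Parts (i) and (ii) below restate observations of Anonymous (2026, Appendix C.1).

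**Lemma 2 (Transport of slacks).** *Let $v$ be a cost and $q$ a law.*

*(i) If $v\in\mathcal C_0$, or if $q$ charges no permutation, then $K(q)v\in\mathcal C_0$.*

*(ii) If $v$ admits the tag $l$ and $q$ charges no permutation other than $f$, then $K(q)v$ admits the tag $f^{-1}(l)$.*

*(iii) If some fixed state almost surely shares its image with another state, then $K(q)v$ is flat.*

*Proof.* We have $\tau_{ik}(K(q)v)=\mathbb E[v_{F(i)F(l)}+v_{F(l)F(k)}-v_{F(i)F(k)}]$. The bracket is zero if $F(l)\in\{F(i),F(k)\}$, and nonnegative if $F(i)=F(k)$. If $F$ is a permutation, it equals $\tau_{F(i)F(k)}(v)$. All three claims follow. □

## 3 One layer needs at most three laws at a quasimetric cost

In a binary layer, encode the response of each row by a bit. For a pair $e$ of rows, the probability $\delta_e$ that their bits differ determines their joint law, and it ranges over an interval. A *pattern* selects one endpoint of that interval for each pair. It is *balanced* if it selects an even number of upper endpoints. A bit triple is *contrary* to the pattern if it agrees on every pair with an upper endpoint and differs on every pair with a lower endpoint.

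The next lemma is known in substance; see Qi & Xiong (2026, Section 3.2). We prove it because we need the supports of the laws.

**Lemma 3 (Three bits).** *Every balanced pattern is attained by a law. If a pattern is not attained, there is $\Gamma>0$ such that every law misses the selected endpoints by at least $\Gamma$ in total. In that case, for each pair $e$, some law $q^e$ misses on $e$ by exactly $\Gamma$, attains the other two endpoints, and charges no contrary triple.*

*Proof.* Complementing a bit exchanges the endpoints on two pairs. So we may assume that all selected endpoints are lower or that all are upper. Thresholding one uniform variable attains all lower endpoints.

For upper endpoints, lay three arcs end to end on a circle of length one, with lengths equal to the bit means. Put the row outside $e$ in the middle. Let each bit indicate whether one uniform point lies in its arc. Consecutive arcs are disjoint or cover the circle, so the two pairs other than $e$ attain their upper endpoints.

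If the total length is at most one, all arcs are disjoint. If it is at least two, any two arcs cover the circle. In both cases the pattern is attained. Otherwise every point lies in one or two arcs. The contrary triples $000$ and $111$ then have mass zero, and $\sum_{e'}\delta_{e'}$ takes its largest possible value, two. If the pattern is not attained, let $\Gamma$ be the sum of the upper endpoints minus two. □

**Patterns determine the children.** The objective $d^TK(q)v$ is a constant plus $\sum_e\theta_e\delta_e$, and the signs of the $\theta_e$ select a pattern. If a law attains that pattern, it is optimal. Otherwise $q^e$ is optimal for a pair with least $|\theta_e|$. Each pattern therefore contributes one or three children.

Call a pair of rows *attracted* when its meeting probability is largest, and *repelled* when it is smallest. These are the two endpoints. Suppose rows $i,k$ have supports $\{c,u\}$ and $\{c,u'\}$. Lowering $\Pr(F(i)=F(k)=c)$ by $\eta$ changes $[K(q)v]_{ik}$ by

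$$\eta\,(v_{uc}+v_{cu'}-v_{uu'}). \tag{2}$$

This is nonnegative if $u=u'$, and equals $\eta\,\tau_{uu'}(v)$ otherwise.

We fix the encodings as follows. In a D layer, the two possible permutations are $000$ and $111$, so attraction is the upper endpoint. In an X or S layer, bit $0$ denotes a successor common to all rows, so attraction is the lower endpoint.

**Arbitrary layers.** A coupling of rows $i,k$ is *maximal* if it puts mass $\min(P_{il},P_{kl})$ on each cell $(l,l)$. The difference of the two rows has at most one positive entry or at most one negative entry. Hence the maximal coupling is unique. Write $[Tv]_{ik}$ for its expected cost.

**Lemma 4 (Three-law reduction).** *Let $P$ be any layer, put $\Delta=\Delta(P)$, and let $v\in\mathcal C_0$.*

*(i) Every law satisfies $K(q)v\ge Tv$. Some law is maximal on all pairs if and only if $\Delta\le0$.*

*(ii) If $\Delta>0$, the rows can be labelled so that $P_{ll}$ is the minimum of column $l$. There are then laws $q^0,q^1,q^2$, depending only on $P$, with*

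$$K(q^l)v=Tv+\Delta\big(\tau_{ki}(v)\,e_{ik}+\tau_{ik}(v)\,e_{ki}\big),\qquad\{i,k,l\}=\{0,1,2\}. \tag{3}$$

*Every $K(q)v$ is at least a convex combination of these three vectors.*

*Proof.* Let $E_l$ be the event that the two rows with the largest entries in column $l$ both move to $l$. Any two pairs share a row, so these events are disjoint. The numbers $\eta_l=\mu_l-\Pr(E_l)\ge0$ therefore satisfy $\sum_l\eta_l\ge\Delta$. In particular, a law maximal on all pairs forces $\Delta\le0$.

*Construction.* Give the constant map to $l$ mass $\min_iP_{il}$. If no mass remains, we are done. Otherwise the remainder is $\lambda P'$ with $\lambda>0$, where the layer $P'$ has a zero in each column and $\Delta=\lambda\Delta(P')$.

If some row of $P'$ is a point mass, coupling the other two maximally makes all pairs maximal. Otherwise $P'$ is a binary D layer, and we apply Lemma 3 to the all-attracted pattern. If it is attained, all pairs are maximal. If not, each of its three laws charges no permutation, so its meeting probabilities sum to one. The one missed pair then falls short by exactly $\Delta(P')$, which is thus positive. Equation (2) gives (3).

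*Lower bound.* Fix rows $i,k$. For some state $z$, one of the following cases applies:

- $P_{ia}\ge P_{ka}$ for all $a\ne z$. Put $\tilde v_{ab}=v_{ab}+v_{bz}-v_{az}$.
- $P_{ia}\le P_{ka}$ for all $a\ne z$. Put $\tilde v_{ab}=v_{za}+v_{ab}-v_{zb}$.

In both cases $\tilde v\ge0$, and $\tilde v$ vanishes on the support of the maximal coupling. The expectation of $\tilde v-v$ depends only on the marginals. Thus $[K(q)v-Tv]_{ik}=\mathbb E\,\tilde v_{F(i)F(k)}\ge0$, which proves (i).

Now use the labelling in (ii). If $P_{il}\ge P_{kl}$, take the first case with $z=i$. The event $F(k)=l\ne F(i)$ has probability $\eta_l$, and $\tilde v_{il}\ge\tilde v_{kl}=\tau_{ki}(v)$. Otherwise take the second case with $z=k$. The event $F(i)=l\ne F(k)$ has probability $\eta_l$, and $\tilde v_{lk}\ge\tilde v_{li}=\tau_{ki}(v)$.

Either way, $[K(q)v-Tv]_{ik}\ge\eta_l\tau_{ki}(v)$. Since $\sum_l\eta_l\ge\Delta$, weights proportional to the $\eta_l$ give the required convex combination. □

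**Compressible layers give flat values.** In an S layer with all pairs attracted, the row with median probability always meets another row. In an X-matched layer with the identical rows attracted, those two rows always meet. A D-fair layer has $\Delta=1/2$, so under $q^l$ the missed pair never meets and the third row always meets another. By Lemma 2(iii), all these laws produce flat values.

## 4 A sharp function whose size does not depend on the horizon

**Theorem 5 (Horizon-free compression).**

*(a) If all layers are binary and $g\in\mathcal C_1$, then $N\le20\cdot6^r$.*

*(b) If the layers are arbitrary and $g\in\mathcal C_0$, then $N\le3^\kappa\le3^{r+1}$.*

*Such families, with an attaining word for each member, can be constructed in $O(6^rB^4)$ and $O(3^\kappa B^4)$ bit operations respectively.*

**Branch only at frustrated layers.** We first prove (b). All values stay in $\mathcal C_0$ by Lemma 2(i). By Lemma 4, a value needs one child at an unfrustrated layer and at most three at a frustrated layer. A flat value always needs only the child $Tv$, because the correction in (3) vanishes for some $l$. Compressible layers produce only flat values. Branching therefore occurs only at the $\kappa$ layers of Definition 1, which proves (b).

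**Count values by tag.** For (a), give $g$ a tag that it admits. We keep two kinds of values. Tagged values are processed by the next two lemmas, proved in Appendix A. The flat values produced by those lemmas are processed from then on as in (b).

**Lemma 6 (Children of tagged values).** *Suppose at most $U$ values carry each tag. Across an exceptional binary layer, their children can be chosen and tagged so that at most $6U$ carry each tag. Across a D-fair or S layer, each tagged value needs at most three children, all flat.*

**Lemma 7 (Four values cover a matched run).** *Consider a nonempty run of X-matched layers, and let $c$ be the successor common to all rows of its last layer. Across the run, a value tagged $c$ needs at most two flat values and at most two tagged values, whose tags differ. A value with another tag needs one flat value.*

Lemma 7 removes the horizon. Anonymous (2026) shows that at most two defective histories survive a matched run, and keeps the quasimetric values they emit at every layer. We show that all but two of those values are redundant.

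**Sum over blocks.** The exceptional layers split the horizon into $r+1$ compressible blocks, possibly empty. Suppose at most $U$ values per tag enter a block from the right. There are three cases.

1. The block is empty. Nothing changes, and there are at most $3U$ tagged values.
2. The block is a matched run. It produces at most $4U$ flat values. It leaves at most $2U$ tagged values, with at most $U$ per tag.
3. The block contains a D-fair or S layer. The rightmost such layer ends all tagged histories. The block produces at most $9U$ flat values if that layer is its last, and at most $4U+3\cdot2U=10U$ otherwise.

Number the blocks $s=0,\dots,r$ from the right. No block increases $U$, so Lemma 6 gives $U\le6^s$ at block $s$. A flat value produced there can branch only immediately before one of the remaining $r-s$ exceptional layers. It thus has at most $3^{r-s}$ final descendants. In the leftmost block, the bound $10U$ also covers the surviving tagged values. Hence

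$$N\le\sum_{s=0}^r10\cdot6^s\,3^{r-s}<20\cdot6^r.$$

**Bit cost.** The same counts hold for every suffix. Each atom mass in our laws is an integer combination of the entries of its layer. Every coordinate therefore has a denominator dividing the product of the input denominators, and is at most $\max g$. Processing one value at one layer takes a constant number of operations on $O(B)$-bit rationals. Back pointers recover the words. This completes the proof of Theorem 5. □

## 5 Boundaries that remain with three states

The *disagreement cost* is $g_{ik}=\mathbf 1\{i\ne k\}$, and the *order event* is $g_{ik}=\mathbf 1\{i<k\}$. Both lie in $\mathcal C_0$. The order event is the threshold event $h(i)-h(k)\ge1/4$ for rewards $h=(1,1/2,0)$.

**Theorem 8 (Exponential necessity).**

*(a) For every $m\ge1$ there are $n=6m-5$ binary layers, encoded in $O(m^2)$ bits, with $\kappa=m$ and $N=3^m$. This holds for both the disagreement cost and the order event.*

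*(b) There is a fixed symmetric metric $g$ such that, for every $r\ge1$, some binary instance with $n=r$ has $N\ge2^r$.*

Part (a) shows that Theorem 5(b) is exact in $\kappa$. Either part settles the two questions left open in Anonymous (2026, Appendix E.3). The difficulty persists when only one entrance is queried.

**Theorem 9 (Three-state hardness).** *Given binary layers, a rational probability entrance $d$ and a rational $\theta$, deciding whether $L(d)\le\theta$ for the order event is NP-complete. Under the Exponential Time Hypothesis (ETH), no algorithm decides it in time $2^{o(r)}\mathrm{poly}(B)$.*

Theorems 8(a) and 9 use one construction (Appendix B). Barely frustrated layers offer three choices that tie to first order. Unfrustrated layers between them set the second-order interaction of those choices. Appendix C proves Theorem 8(b).

Appendix D shows that the hypothesis on $g$ in Theorem 5(a) cannot be relaxed to two defects.

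**Proposition 10 (Two defects prevent compression).** *For every $n\ge1$ there are $n$ X-matched layers and a terminal cost with exactly two defects such that $N\ge2^{n-1}$. Here $r=0$.*

These constructions separate words by very small margins. They concern exact bounds and do not rule out efficient approximation.

## 6 Related work

**Temporal compression.** The model, the layer types and the classes $\mathcal C_0,\mathcal C_1$ come from Anonymous (2026). So do the four-law menu of a matched layer, the two-survivor observation, and the idea of charging a history when it first becomes quasimetric. The additions behind Theorem 5 are the three-law reduction for arbitrary layers, the use of flatness, counting by tag, and the domination step in Lemma 7.

**Coupling three distributions.** Angel & Spinka (2019) study the failure of simultaneous maximal coupling. The quantity $\Delta+1$ is the coefficient $\tau_{\max_2}$ of Makur & Singh (2023). Their Propositions 1 and 2 contain the threshold in Lemma 4(i) and the size of the unweighted loss. Qi & Xiong (2026) charge the three-bit loss to a cheapest pair, and obtain sharp harm bounds for one three-state stage followed by binary stages. The arc construction in Lemma 3 is systematic sampling (Madow, 1949).

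**Large envelopes and hardness.** Boushehrian et al. (2026) show that sharp instrumental-variable bounds need exponentially many terms as the outcome alphabet grows. Wu & He (2018) count the extreme points generated by products from a fixed matrix menu, and prove hardness in growing dimension. Here the dimension is fixed and the menus vary with time. The quadratic objective in Appendix B is a three-letter version of the half-products whose minimization Badics & Boros (1998) proved NP-hard. Our contribution there is its realization by shared response maps on three states.

## A Tagged values

Let $v$ carry the tag $l$. By (2), we need only patterns that attract every pair, except possibly pairs whose supports intersect exactly in $\{l\}$.

### A.1 Proof of Lemma 6

**S layers.** Only the all-attracted pattern is needed. It gives one flat child.

**D layers.** Exactly one pair may be repelled. The pattern that repels it is balanced and gives one child. A law with an attracted pair gives mass zero to $00$ or to $11$ on that pair. It thus charges at most one permutation, and its child admits a tag by Lemma 2.

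The all-attracted pattern gives either one such child or three children in $\mathcal C_0$. In the second case, give those three different tags. Each parent then has at most two children with any given tag. There are at most $3U$ parents, which gives the bound $6U$.

In a D-fair layer, the law repelling $e$ has the same pair laws as $q^e$. The three flat children therefore suffice.

**X layers.** Let rows $i,k$ have support $\{c,u\}$, with $P_{ic}\le P_{kc}$, and let row $j$ have support $\{c,u'\}$. There are two possible permutations: $f_i$ sends $i$ to $c$, and $f_k$ sends $k$ to $c$. A law that attracts $\{i,k\}$ avoids $f_i$.

A parent tagged $u$ or $u'$ needs only the all-attracted pattern. Its one child is tagged $f_k^{-1}(u)=i$ or $f_k^{-1}(u')=j$, respectively.

A parent tagged $c$ needs four patterns.

- Attracting both of $\{i,j\}$ and $\{k,j\}$, or repelling both, is balanced. The two resulting laws $q^+,q^-$ avoid $f_i$, and their children are tagged $k$.
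- The pattern repelling only $\{k,j\}$ has $f_i$ as a contrary triple. Whether or not it is attained, its laws avoid $f_i$. It gives at most three children, tagged $k$.
- The pattern repelling only $\{i,j\}$ has $f_k$ as a contrary triple. If attained, it gives one child tagged $k$. Otherwise its three laws avoid $f_k$, and their children are tagged $i$.

In total, the tags $k$, $i$ and $j$ occur at most $6U$, $4U$ and $U$ times. □

### A.2 Proof of Lemma 7

**One matched layer.** Keep the notation above. Attracting $\{i,k\}$ now forces $F(i)=F(k)$. So the children from $q^\pm$ are flat, and a parent not tagged $c$ has one flat child.

If $F(i)=F(k)$ almost surely, the pairs $\{i,j\}$ and $\{k,j\}$ have the same law. Their attracted and repelled laws differ, because all bit means lie in $(0,1)$. Hence neither unbalanced pattern is attained. Among the three laws of such a pattern, the two that attract $\{i,k\}$ are $q^+$ and $q^-$.

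A parent tagged $c$ therefore needs its two flat children and two *mixed* children, tagged $i$ and $k$. The law of a mixed child attracts one of $\{i,j\},\{k,j\}$ and repels the other.

For a mixed child $y$ and $m\in\{i,k\}$, define the cost $y^{[m]}$ by

$$y^{[m]}_{ik}=y^{[m]}_{ki}=0,\qquad y^{[m]}_{aj}=y_{mj},\quad y^{[m]}_{ja}=y_{jm}\qquad(a\in\{i,k\}).$$

Each coordinate of a child depends only on the law of its pair. Thus $y^{[i]}$ and $y^{[k]}$ are exactly the two flat siblings of $y$.

**Domination.** Suppose the preceding layer is also matched, with supports $\{\bar c,\bar u\}$ and $\{\bar c,\bar u'\}$. Let $Ky$ be one of the flat children prescribed for $y$ at that layer. We claim that, for some $\theta\in[0,1]$,

$$Ky\ge\theta\,Ky^{[i]}+(1-\theta)\,Ky^{[k]}. \tag{4}$$

The law of $K$ is described by the joint law $\pi(a,b)$ of the common image $a$ of the identical rows and the image $b$ of the third row. The coordinates of $Ky$ are $0$, $\sum\pi(a,b)y_{ab}$ and $\sum\pi(a,b)y_{ba}$.

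Among off-diagonal cells of positive mass, the state $j$ occurs in only one of the two positions. If $j\ne\bar c$, this follows from the supports. If $j=\bar c$, then $y$ is not tagged $\bar c$, so all pairs are attracted. One of the cells $(\bar c,\bar u')$ and $(\bar u,\bar c)$ then has mass zero.

Say $j$ occurs only in the second position; the other case is symmetric. Put $\lambda_m=\pi(m,j)$ for $m\in\{i,k\}$. Then

$$\sum\pi(a,b)y_{ab}\ge\lambda_iy_{ij}+\lambda_ky_{kj},\qquad\sum\pi(a,b)y^{[m]}_{ab}=(\lambda_i+\lambda_k)\,y_{mj}.$$

The same relations hold for the transposed costs. This proves (4) with $\theta=\lambda_i/(\lambda_i+\lambda_k)$, or with any $\theta$ if the denominator is zero.

**Induction along the run.** Start from a value tagged $c$. We maintain a sufficient family of two flat values $v^+,v^-$ together with either no mixed values or two mixed siblings. We also maintain that the flat siblings of the mixed values lie in $\mathrm{conv}\{v^+,v^-\}+\mathbb R_+^6$. This holds after the last layer of the run has been processed.

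At the preceding layer, replace $v^\pm$ by the flat values $Tv^\pm$. Lemma 4(i) gives $Kv^\pm\ge Tv^\pm$ for every kernel $K$ of this layer. By (4) and the invariant, each flat child of a mixed value lies in $\mathrm{conv}\{Tv^+,Tv^-\}+\mathbb R_+^6$. We discard these children.

The two mixed values have different tags, so at most one has mixed children. The flat siblings of those children are among the values just discarded. The invariant is therefore preserved. □

## B Realizing a quadratic objective

### B.1 Symmetric coordinates and two kinds of layers

We use symmetric entrances. Kernels commute with transposition of costs, so the order event then has half the objective of the disagreement cost on every word. The laws of Lemma 4 do not depend on the cost. It therefore suffices to treat the disagreement cost, whose values are symmetric.

Index an unordered pair by the state it omits, with indices modulo three. Costs and entrances become vectors in $\mathbb R^3$, and $g=\mathbf 1$. Put $\Omega=\mathbf 1\mathbf 1^T-I$ and $\psi=\Omega^{-1}v$. The cost between distinct states $a,b$ is $\psi_a+\psi_b$, and the slacks at pivot $l$ equal $2\psi_l$. The maximal coupling of rows $i,k$ costs $\sum_l\psi_l|P_{il}-P_{kl}|$.

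**Choice layers.** For $0<\eta<1$, let row $i$ move to $i+1$ with probability $(1+\eta)/(3+\eta)$, and to $i-1$ otherwise. Then $\Delta=2\eta/(3+\eta)$, and (3) becomes

$$K(q^j)=\frac4{3+\eta}\big(G(\eta)+\eta\,e_je_j^T\big)\Omega^{-1},\qquad[G(\eta)\psi]_j=\frac{(1-\eta)\psi_j+2\psi_{j+1}+(1+\eta)\psi_{j-1}}4. \tag{5}$$

The matrix $G(\eta)$ is doubly stochastic.

**Lemma 11 (Connectors).** *Let $a,b\in(-1,1)^3$ be rational and strictly decreasing, and let $X$ be a positive rational diagonal matrix. One can compute five unfrustrated binary layers whose matrices $T$ multiply to a positive multiple of $\Omega(\mathbf 1\mathbf 1^T+ab^T)X$.*

*Proof.* Let $\phi_i$ send $i$ to $i+1$ and both other states to $i-1$. Choosing $\phi_i$ with probability $s_i$ gives the kernel $\Omega\,\mathrm{diag}(s)$. Rows $i-1$ and $i$ can share only the successor $i$. Whenever row $i$ moves there, so does row $i-1$. All pairs are thus maximal, and the layer is unfrustrated.

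The layer is binary if $s>0$. If $s_1=0<s_0,s_2$, mix this law equally with the constant map to $2$. The resulting layer is binary, all pairs remain maximal, and the kernel is halved.

It remains to factor

$$(\mathbf 1\mathbf 1^T+ab^T)X=D_1\Omega\,(E\,\Omega D_2\Omega\,E')\,\Omega D_3, \tag{6}$$

where the $D_i$ are positive diagonal, and $E,E'$ are diagonal with entry $1$ zero and the other two entries positive.

Write $a_1=\lambda a_0+(1-\lambda)a_2$ with $0<\lambda<1$. Let $R_a$ have columns $(1,\lambda,0)^T$ and $(0,1-\lambda,1)^T$, and define $R_b$ likewise. Then

$$\mathbf 1\mathbf 1^T+ab^T=R_aYR_b^T,\qquad Y=(1+a_lb_j)_{l,j\in\{0,2\}}.$$

The matrix $Y$ is positive, with determinant $(a_0-a_2)(b_0-b_2)>0$.

For $D_1=\mathrm{diag}(1/\lambda,1,1/(1-\lambda))$, the columns of $R_a$ are positive multiples of $D_1\Omega e_2$ and $D_1\Omega e_0$. The columns of $XR_b$ determine $D_3$ in the same way. The bracket in (6) must therefore be a prescribed positive matrix on the indices $\{0,2\}$, with cross-ratio $Y_{00}Y_{22}/(Y_{02}Y_{20})>1$.

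For $D_2=\mathrm{diag}(p,1,p')$, that block of $\Omega D_2\Omega$ is $\left(\begin{smallmatrix}1+p'&1\\1&1+p\end{smallmatrix}\right)$. Choose rational $p,p'>0$ giving the required cross-ratio. Positive $2\times2$ matrices with equal cross-ratios differ by row and column scalings, which supply $E$ and $E'$. □

### B.2 The embedding

Fix

$$b=\tfrac14(3,-1,-2),\qquad a(\alpha)=\tfrac13(1+4\alpha,\ 1+\alpha,\ -2-5\alpha),\qquad\chi=\tfrac1{48}.$$

For $0<\alpha\le1/8$, both vectors are strictly decreasing, sum to zero, and have entries in $[-7/8,7/8]$. For $a=a(\alpha)$,

$$\tfrac13\,b^TG(0)\,a=\tfrac1{12}\sum_jb_ja_{j+1}=\chi. \tag{7}$$

For $t=1,\dots,m$, take rational data $\omega_t>0$, $h_t\in\mathbb Q^3$ and $a_t=a(\alpha_t)$ with $0<\alpha_t\le1/8$. For $\mathbf j\in\{0,1,2\}^m$ and a parameter $\sigma$, define

$$Q_\sigma(\mathbf j)=\sum_{t=1}^m\omega_t\big(h_{t,j_t}+b_{j_t}S_t\big),\qquad S_1=\sigma,\quad S_{t+1}=\chi S_t+\omega_ta_{t,j_t}. \tag{8}$$

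**Lemma 12 (Embedding).** *Let the integer $M\ge1$ bound all $\omega_t$ and $|h_{t,j}|$, and let $\zeta\in(0,1]$ be rational. In polynomial time one can construct $6m-5$ binary layers, exactly $m$ of them frustrated, and a rational $\beta$ with the following property. Let $V_{\mathbf j}$ be the value of the word that uses $q^{j_t}$ at the $t$-th frustrated layer and maximal laws elsewhere. For each rational $|\sigma|\le M$, one can compute in polynomial time an entrance $d_\sigma>0$ such that*

$$\big|d_\sigma^TV_{\mathbf j}-\beta-Q_\sigma(\mathbf j)\big|\le\zeta\qquad\text{for all }\mathbf j.$$

By Lemma 4, the values $V_{\mathbf j}$ form a sufficient family.

*Proof.* Subtracting its mean from each $h_t$ changes $Q_\sigma$ by a constant. So assume $\mathbf 1^Th_t=0$ and $|h_{t,j}|\le2M$. For small $\epsilon>0$, put

$$x_t=\tfrac13(\mathbf 1+\epsilon h_t),\qquad X_t=\mathrm{diag}(x_t),\qquad G_t=G(3\omega_t\epsilon),$$

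$$\hat a_t=a_t-(x_t^TG_ta_t)\mathbf 1,\qquad\hat b_t=b-(x_t^Tb)\mathbf 1.$$

Both shifts are $O(M\epsilon)$.

Use choice layers with parameters $\eta=3\omega_t\epsilon$. Between the $t$-th and the next, insert the connector for $(\hat a_t,\hat b_{t+1},X_{t+1})$. Use the entrance $X_1(\mathbf 1+\epsilon\sigma\hat b_1)$. All these objects are legal once $M\epsilon$ is below an absolute constant.

By (5), Lemma 11 and $\Omega^{-1}\mathbf 1=\mathbf 1/2$, the objective is a known positive multiple of

$$(1,\epsilon\sigma)\,A_{1,j_1}\cdots A_{m,j_m}\binom10,\qquad A_{t,j}=[\mathbf 1,\hat b_t]^TX_t\big(G_t+3\omega_t\epsilon\,e_je_j^T\big)[\mathbf 1,\hat a_t]. \tag{9}$$

The multiple does not depend on $\mathbf j$ or $\sigma$. The centering makes the contribution of $G_t$ diagonal:

$$A_{t,j}=\begin{pmatrix}1&0\\0&\hat\chi_t\end{pmatrix}+\epsilon\,\omega_t(1+\epsilon h_{t,j})\binom1{\hat b_{t,j}}\,(1,\ \hat a_{t,j}).$$

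Here $\hat\chi_t=\chi+O(M\epsilon)$ by (7).

Expand (9) through order $\epsilon^2$. Selecting the rank-one term only at $t$ contributes

$$\epsilon\omega_t+\epsilon^2\omega_t\big(h_{t,j_t}+\sigma\chi^{t-1}b_{j_t}\big).$$

Selecting it at $s<t$ contributes

$$\epsilon^2\omega_s\omega_t\big(1+\chi^{t-s-1}a_{s,j_s}b_{j_t}\big).$$

Therefore (9) equals

$$1+\epsilon\sum_t\omega_t+\epsilon^2\Big(\sum_{s<t}\omega_s\omega_t+Q_\sigma(\mathbf j)\Big)+\text{terms of degree at least three in }\epsilon.$$

Each entry of $A_{t,j}$ is a polynomial in $M\epsilon$ whose degree and coefficients are bounded by absolute constants. For $M\epsilon\le1$, the remainder is thus at most $C^m(M\epsilon)^3$ in absolute value, for an absolute integer $C$. Enlarge $C$ so that $M\epsilon\le1/C$ ensures legality, and take $\epsilon=\zeta C^{-m}M^{-3}$. The remainder is then at most $\zeta\epsilon^2$. Dividing the entrance by $\epsilon^2$ and by the known multiple gives $d_\sigma$. □

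### B.3 Proof of Theorem 8(a)

Take $a_t=a(1/8)=(1/2,3/8,-7/8)$ for all $t$, and write $\bar a$ for this vector. Put $\bar h=(7/16,0,0)$. The numbers $32(\bar h_j-b_j\bar a_l)$, with rows $l$ and columns $j$, are

$$\begin{pmatrix}2&4&8\\5&3&6\\35&-7&-14\end{pmatrix}.$$

Thus $\bar h_j-b_j\bar a_l$ is least at $j=l$, with margin at least $1/16$.

Let $\rho=10^{-4}$, $\omega_t=\rho^t$ and $h_t=48\omega_t\bar h$. Given a target word $\mathbf j^*$, choose $\sigma$ so that its trajectory in (8) has $S_{m+1}=0$. Solving backward gives

$$S_t=-48\,\omega_t(\bar a_{j_t^*}+\theta_t),\qquad|\theta_t|\le\sum_{i\ge1}(48\rho)^i<0.005.$$

In particular $|\sigma|<1$.

Let $\mathbf j$ first differ from $\mathbf j^*$ at $t$. The two words have the same earlier terms in (8) and the same $S_t$. Term $t$ is larger for $\mathbf j$ by at least

$$48\,\omega_t^2\big(\tfrac1{16}-2|\theta_t|\big)>2.5\,\omega_t^2.$$

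For $u>t$, the recursion gives $|S_u|\le3\omega_t$ on both trajectories, and $|h_{u,j}|\le\omega_t$. The later terms of each word therefore total at most $4\omega_t\sum_{u>t}\omega_u\le8\rho\,\omega_t^2$ in absolute value. Hence

$$Q_\sigma(\mathbf j)-Q_\sigma(\mathbf j^*)>2\rho^{2m}.$$

Apply Lemma 12 with $M=1$ and $\zeta=\rho^{2m}$. Each of the $3^m$ words is uniquely optimal in the sufficient family at some entrance. So $3^m\le N\le3^\kappa\le3^m$. Every transition probability is a fixed rational function of boundedly many $O(m)$-bit numbers, so the input has $O(m^2)$ bits. □

### B.4 Proof of Theorem 9

Some optimal word uses only the laws of Lemma 4, and its value is computable in polynomial time. The problem is therefore in NP.

Take a Subset Sum instance with positive integers $y_1,\dots,y_m$ and target $W$. In (8), set

$$\sigma=0,\qquad\alpha_t=\chi^{2t},\qquad\omega_t=y_t\chi^{-t},\qquad h_{t,0}=0.$$

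For $j\in\{0,1\}$ we have $a_{t,j}=a_{t,0}-\alpha_tj$ and $b_j=b_0-j$. On $\{0,1\}^m$, the function $Q_0$ is thus quadratic. For $s<t$, its coefficient of $j_sj_t$ is

$$\omega_s\omega_t\chi^{t-s-1}\alpha_s=48\,y_sy_t.$$

The numbers $h_{t,1}$ set the linear coefficients freely. Choose them so that, for a computable constant $\beta'$,

$$Q_0(\mathbf j)=\beta'+24\Big(\sum_ty_tj_t-W\Big)^2\qquad\text{on }\{0,1\}^m.$$

Put $h_{t,2}=|\beta'|+24+\sum_s\omega_s|h_{s,1}|+(\sum_s\omega_s)^2$. Since $\omega_t\ge1$, every word containing the letter $2$ has $Q_0\ge\beta'+24$.

All these numbers have polynomial length. Lemma 12 with $\zeta=1$ gives an instance with $L(d_0)\le\beta+\beta'+12$ exactly when some subset sums to $W$. Rescaling the entrance and threshold gives a probability entrance. Halving the threshold passes to the order event.

The instance has $r\le n=6m-5$. The standard reduction from 3-SAT to Subset Sum uses two integers per variable and two per clause (Cormen et al., 2009, Section 34.5.5). Under ETH, 3-SAT has no algorithm subexponential in the number of variables plus clauses (Impagliazzo et al., 2001). This excludes time $2^{o(r)}\mathrm{poly}(B)$. □

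## C Doubling at every layer

We prove Theorem 8(b) in the coordinates of Appendix B.1. The terminal is $v^*=(6,5,3)^T$, for which $\psi=(1,2,4)^T$.

**The layer.** Let row $i$ move to $i-1$ with probability $s_i$ and stay otherwise, where $22s=(5+\epsilon,12+\epsilon,5)$ and $\epsilon>0$ is small and rational. Column $l$ has median $s_{l+1}$, and its two positive entries lie in the pair of rows omitting $l-1$. Thus $22\Delta=2\epsilon$. The maximal couplings give $[Tv]_j=(s_j-\Delta)v_j+s_{j+1}v_{j+1}$.

Let $q^l$ be the law of Lemma 4 for column $l$, and put $A_l=\frac{22}{15}K(q^l)$. Then

$$15A_l=\begin{pmatrix}5-\epsilon&12+\epsilon&0\\0&12-\epsilon&5\\5+\epsilon&0&5-2\epsilon\end{pmatrix}+2\epsilon\,e_{l-1}(\mathbf 1-2e_l)^T.$$

At $\epsilon=0$, all three equal one invertible matrix $A$. It satisfies $Av^*=v^*$ and $A^Td^*=d^*$, where $d^*=(1,4,2)^T$.

**Two choices lead to the same next entrance.** For $\epsilon>0$, the objectives $d^TA_lv^*$ for $l=0,1,2$ are ordered as $d_2,\ 2d_0,\ 4d_1$. At $d^*$ these numbers are $2,2,16$.

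For $l\in\{0,1\}$ put $d^{(l)}=A_l^{-T}d^*$. Then

$$d^{(l)}_2-2d^{(l)}_0=d^{*T}A_l^{-1}(-2,0,1)^T. \tag{10}$$

The vector $u=(-4,-5,12)^T/40$ satisfies $15Au=(-2,0,1)^T$. So (10) vanishes at $\epsilon=0$, with derivative $-d^{*T}(15A_l')u$. We have

$$d^{*T}(15A_0')=(-3,1,0),\qquad d^{*T}(15A_1')=(3,-5,-2).$$

The derivatives are therefore $-7/40$ for $l=0$ and $11/40$ for $l=1$. For all small $\epsilon>0$, it follows that

$$d^{(l)T}A_lv^*<d^{(l)T}A_{l'}v^*\qquad(l\in\{0,1\},\ l'\ne l). \tag{11}$$

**Induction.** We claim that for every $n$ and $0<\eta<1$ there are $n$ such layers with two properties, in the maximum norm:

1. All $3^n$ values, multiplied by $(22/15)^n$, lie within $\eta$ of $v^*$.
2. Each word in $\{0,1\}^n$ is the unique optimum over $\{0,1,2\}^n$ at some entrance within $\eta$ of $d^*$.

The case $n=0$ is trivial. For the step, fix $\epsilon$ for the first layer. Choose it so that (11) holds, both $d^{(l)}$ lie within $\eta/2$ of $d^*$, and all $A_lv^*$ lie within $\eta/2$ of $v^*$. Append $n-1$ layers satisfying the claim with a tolerance $\eta'$.

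Let $d_w$ be the entrance for a suffix $w\in\{0,1\}^{n-1}$, and let $l\in\{0,1\}$. At the entrance $A_l^{-T}d_w$, the word $lw$ beats every other word starting with $l$. If $\eta'$ is small enough, it also beats all words starting with another letter, by (11) and continuity. Both closeness requirements hold for small $\eta'$ as well. This proves the claim.

Every layer has type D and is not fair. Hence $r=n$ and $N\ge2^r$. □

## D Two defects

We prove Proposition 10, returning to six coordinates. At layer $t$, rows $0$ and $1$ move to $1$ with probability

$$a_t=\frac{2^{t+1}-1}{2^{t+2}-1}<\frac12,$$

and to $0$ otherwise. Row $2$ moves to $0$ or $2$ with equal probabilities. All layers are X-matched. For small rational $\epsilon>0$, take

$$g_{02}=g_{21}=2,\qquad g_{12}=g_{20}=1,\qquad g_{01}=g_{10}=\epsilon.$$

The only defects are $\tau_{02}=\tau_{21}=\epsilon-1$.

**Dynamics.** By (2), for any cost we need only patterns that attract the two identical rows. The four laws of Appendix A.2 therefore suffice. With $x_i=\Pr(F(i)=1,F(2)=0)$, they correspond to $(x_0,x_1)\in\{0,a_t\}^2$.

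For a current value $v$, put $s=v_{01}=v_{10}$ and

$$m^+=v_{02}+v_{12},\quad\delta^+=v_{02}-v_{12},\qquad m^-=v_{20}+v_{21},\quad\delta^-=v_{20}-v_{21}.$$

The child has coordinate $i2$ equal to $a_tv_{12}+(\frac12-a_t)v_{02}+x_i(\delta^++s)$, and similarly for $2i$. For either sign, this gives

$$m_t=\tfrac12m_{t+1}+(\tfrac12-2a_t)\delta_{t+1}+(x_0+x_1)(\delta_{t+1}+s_{t+1}),$$

$$\delta_t=(x_0-x_1)(\delta_{t+1}+s_{t+1}),\qquad s_t=2|x_0-x_1|\,s_{t+1}.$$

For $|\sigma|\le2^n$ and small $\epsilon$, the objective

$$J=(1+\epsilon\sigma)m_0^++(1-\epsilon\sigma)m_0^--\tfrac12(\delta_0^+-\delta_0^-)$$

comes from a positive entrance.

**Words that tie at $\epsilon=0$.** In that case $\delta_t^++\delta_t^-=0$ throughout, so $m_0^++m_0^-$ does not depend on the word. Minimizing $J$ means maximizing the product of $x_0-x_1$ over the layers. The optimal words have $x_0-x_1=\xi_ta_t$ with $\xi_t=\pm1$ and $\prod_t\xi_t=1$. There are $2^{n-1}$ of them. For small $\epsilon$ they remain strictly better than all other words over the four laws.

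**Separating them.** For one of these words, put $z_t=\prod_{u=t}^{n-1}\xi_u$, so that $z_0=z_n=1$. Also put

$$p_t=\prod_{u=t}^{n-1}a_u=\frac{2^{t+1}-1}{2^{n+1}-1}.$$

The recursions give

$$s_t=\epsilon\,2^{n-t}p_t,\qquad\delta_t^\pm=p_tz_t\Big(\pm1+\epsilon\sum_{u=t+1}^n2^{n-u}z_u\Big).$$

Up to a term independent of the word, $m_0^\pm$ equals $\sum_{t=1}^n2^{1-t}(\frac12-a_{t-1})\delta_t^\pm$. The product $(\frac12-a_{t-1})p_t$ equals $1/(2^{n+2}-2)$ for every $t$. Moreover $\delta_0^+-\delta_0^-=2p_0$.

Let $S=\sum_{t=1}^n2^{n-t}z_t$. For some $\gamma>0$ and constants $C,C'$ independent of the word, we obtain

$$J=C+\gamma\epsilon\sum_{t=1}^n2^{n-t}z_t\Big(\sigma+\sum_{u=t+1}^n2^{n-u}z_u\Big)=C'+\frac{\gamma\epsilon}2(S+\sigma)^2.$$

The $2^{n-1}$ words have distinct values of $S$, with $|S|<2^n$. Taking $\sigma=-S$ makes any one of them uniquely optimal. Hence $N\ge2^{n-1}$. □
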